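\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\bb}{\mathbf b}
\newcommand{\bbeta}{\boldsymbol\beta}
\newcommand{\bnu}{\boldsymbol\nu}
\newcommand{\one}{\mathbf 1}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\mob}{\mathfrak m}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[1]{\langle#1\rangle}

\title{The proximal operator for hierarchical sparsity:\\ polylogarithmically many iterations on forests,\\ and hardness from linear programming with two parents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Latent Overlapping Group (LOG) lasso encodes a sparsity hierarchy given by a directed acyclic graph (DAG). Its proximal operator has a closed form on paths. On general DAGs the Alternating Direction Method of Multipliers (ADMM) converges to it linearly, but the constant is not explicit. We show that the cost of evaluating the operator accurately depends sharply on the number of parents per node. If each of the $N$ nodes has at most one parent, a preconditioned gradient method reaches relative accuracy $\epsilon$ in $O(\log^3(N/\epsilon))$ iterations. In exact real arithmetic, an iteration takes $O(N)$ work and $O(\log N)$ parallel depth. The bound is uniform over forests, weights and inputs. If $k$ nodes have several parents, work and depth grow by a factor polynomial in $k$ and $\log(N/\epsilon)$. If every node may have two parents, then solving any bounded linear program to high accuracy reduces to evaluating the operator, with overhead polynomial in the number of digits and the logarithm of the size. This holds with the usual weights and groups of size at most seven. Finally, we bound the iteration count of ADMM from below by the M\"obius function of the DAG. Started at zero, with a dual step no larger than its penalty parameter, it needs $\Omega(\sqrt N)$ iterations on every tree to guarantee inverse polynomial accuracy.
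\end{abstract}

\section{Introduction}
In many sparse models a variable may be used only together with its ancestors in a known hierarchy. The LOG lasso \cite{jacob} is a standard convex penalty for this purpose, and learning algorithms that use it evaluate its proximal operator at every step. Zhang, Liu and Davanloo Tajbakhsh \cite{zhang} sought a method for this evaluation that is parallel, converges linearly and scales to large graphs. They proved linear convergence of an ADMM and raised the question of how the graph affects its speed. Their rate contains an error-bound constant obtained by compactness, so it does not bound the number of iterations in terms of the size of the graph.

This paper asks for which hierarchies there is a method with cheap parallel iterations whose number is polylogarithmic in both the size and the inverse accuracy. We construct one for all forests. We also show that one for DAGs with two parents per node would solve general linear programs at essentially the same cost.

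\subsection{Hierarchical sparsity and the LOG penalty}
Let $\cD$ be a DAG on the nodes $1,\dots,N$. Node $i$ carries a nonempty block $\bbeta_i$ of the vector $\bbeta\in\R^d$. The group $\cA_g$ of node $g$ consists of $g$ and its ancestors. Given weights $w_g>0$, the penalty is
\[
\Omega(\bbeta)=\min\Big\{\sum_g w_g\norm{\bnu^{(g)}}:\ \sum_g\bnu^{(g)}=\bbeta,\quad \bnu^{(g)}_i=0\text{ for }i\notin\cA_g\Big\}.
\]
We call $\cD$ a \emph{forest} if every node has at most one parent, and a \emph{tree} if it is also connected. The \emph{standard setting} has one variable per node and $w_g=|\cA_g|^{1/2}$, as in the simulations of \cite{zhang}.

\subsection{Proximal operator of the LOG penalty}
For $\lambda>0$ and $\bb\in\R^d$, let $\bbeta^*$ minimize $\lambda\Omega(\bbeta)+\frac12\norm{\bbeta-\bb}^2$. Equivalently, $\bbeta^*=\sum_g\bnu^{(g)}$ for any minimizer of
\begin{equation}\label{eq:latent}
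f(\bnu)=\lambda\sum_g w_g\norm{\bnu^{(g)}}+\frac12\Big\|\sum_g\bnu^{(g)}-\bb\Big\|^2
\end{equation}
over latent vectors supported on their groups. We write $f^*$ for the minimum. Even on a path, \eqref{eq:latent} has order $N^2$ latent blocks. Our algorithm represents them by $N$ numbers.

\subsection{Contributions}
Costs are counted in exact real arithmetic, with square roots and logarithms as unit operations. \emph{Work} is the number of operations and \emph{depth} is the parallel time.

1. On any forest, $O(\log^3(N/\epsilon))$ preconditioned gradient steps give $f-f^*\le\epsilon\norm{\bb}^2/2$ (Theorem~\ref{thm:forest}). A step takes $O(N)$ work and $O(\log N)$ depth. The constants are absolute: they do not depend on the height, the degrees, the weights, $\lambda$ or $\bb$.

2. On any DAG in which $k\ge1$ nodes have more than one parent, $O(k^4\log^2(N/\epsilon))$ calls to the forest algorithm approximate $\bbeta^*$ within $\epsilon\norm{\bb}$ (Theorem~\ref{thm:merge}).

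3. High-accuracy feasibility for any bounded linear program reduces to one evaluation of the operator on a DAG with at most two parents per node (Theorem~\ref{thm:lp}). The size grows by a factor proportional to the number of digits plus the logarithm of the size. The result holds in the standard setting with groups of size at most seven, and also for three-way interaction models.

4. In the standard setting, we give a lower bound on every DAG for the ADMM analyzed in \cite{zhang}, started at zero with any penalty parameter $\rho$ and any dual step $0<\alpha\le\rho$ (Theorem~\ref{thm:admm}). To guarantee an objective error below $(7N)^{-4}$, it needs $\sqrt N/3$ iterations on every tree and $N/6$ on a path. On some DAGs it needs $2^{\Omega(N)}$ iterations for $O(N)$ digits.

The first result comes from following a path of entropy-regularized multipliers. On a forest, the linear system for the tangent of this path satisfies a maximum principle. Hence \emph{every} multiplier moves slowly on a logarithmic scale, and one preconditioner remains valid along a long piece of the path.

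\subsection{Related work}
For the group lasso with descendant groups, Jenatton et al.\ \cite{jenatton} compute the proximal operator on a tree in one pass. For the LOG penalty, Yan and Bien \cite{yan} give a closed form on a path and treat other DAGs by iterating over a decomposition into paths. The projection and multiplier formulations in Section~\ref{sec:alg} appear in Villa et al.\ \cite{villa}.

Interior point methods solve the problem in $\widetilde O(\sqrt N)$ Newton steps \cite{nn}. On forests, nearly or almost linear \emph{work} can be obtained from general methods for small treewidth \cite{dong} or convex-cost flows \cite{chen}, but these perform polynomially many steps in sequence. Width-independent methods for related packing problems \cite{dfo,dk} have iteration counts polylogarithmic in $N$ but polynomial in $1/\epsilon$. To our knowledge, Theorem~\ref{thm:forest} is the first bound for this operator on trees that is polylogarithmic in both.

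Several ingredients have precedents. Entropic, or exponential-penalty, paths were studied in \cite{cominetti}. Continuing a function quadratically outside a region known to contain the next point of a homotopy is a device of Bubeck et al.\ \cite{bubeck}. Maximum principles reflect $M$-matrix structure, which Vladu \cite{vladu} used to obtain $\widetilde O(N^{1/3})$ interior point steps for matrix scaling and nonnegative quadratic programs. See \cite{lst} for parallel $M$-matrix scaling. Reducing linear programs to equations with few terms goes back to Itai \cite{itai}; see \cite{ding,kyng} for recent hardness results of this kind. The Lyapunov function in our ADMM bound is the one used in \cite{zhang}, following \cite{glowinski}.

\medskip\noindent\textbf{Notation.} The norm $\norm{\cdot}$ is Euclidean. Squares, logarithms and inequalities of vectors are entrywise, and $t_+=\max\{t,0\}$. The ancestor matrix $Z\in\{0,1\}^{N\times N}$ has $Z_{gi}=1$ exactly when $i\in\cA_g$. We assume $N\ge2$ and $0<\epsilon\le1$, and put $L=\log(N/\epsilon)$.

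\medskip Section~\ref{sec:alg} describes the algorithm and Section~\ref{sec:conv} analyzes it. Section~\ref{sec:graph} contains the hardness result and the lower bound, and Section~\ref{sec:end} concludes. Most proofs are in the appendices.

\section{Evaluating the proximal operator on a forest}\label{sec:alg}
We first reduce to one unknown per node. Consider data
\begin{equation}\label{eq:data}
a\in[1,\infty)^N,\qquad b\in\R^N_+\text{ with }\norm b\le1,\qquad c\in[0,1]^N,
\end{equation}
and the problem
\begin{equation}\label{eq:proj}
\min_{u\in\R^N}\ \Phi(u)=\sum_i(a_iu_i^2-2b_iu_i)\quad\text{s.t.}\quad Zu^2\le c.
\end{equation}
Its minimizer $u^*$ satisfies $0\le u^*\le b$, and $\Phi\ge-1$ everywhere. The proximal operator corresponds to $a=\one$; general $a$ is needed in Section~\ref{sec:merge}. For multipliers $\eta\in\R^N_+$ define
\[
s=Z^\top\eta,\qquad u_i(\eta)=\frac{b_i}{a_i+s_i},\qquad p(\eta)=Zu(\eta)^2,\qquad F(\eta)=\sum_i\frac{b_i^2}{a_i+s_i}+c^\top\eta.
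\]
Then $\nabla F=c-p$ and $0\le p\le\one$. Expanding the square gives, for every $u$,
\begin{equation}\label{eq:gap}
\Phi(u)+F(\eta)=\sum_i(a_i+s_i)\big(u_i-u_i(\eta)\big)^2+\eta^\top(c-Zu^2).
\end{equation}
Thus $-F(\eta)$ is a lower bound for \eqref{eq:proj}. An \emph{$\epsilon$-certificate} is a pair $u,\eta\ge0$ with $Zu^2\le c$ and $\Phi(u)+F(\eta)\le\epsilon$.

The case $\bb=0$ is trivial. Otherwise we divide $\bb$ and $\lambda$ by $\norm\bb$.

\begin{lemma}\label{lem:cert}
Let $\cD$ be any DAG and $\norm\bb=1$. Put $a=\one$, $b_i=\norm{\bb_i}$ and $c_g=\min\{\lambda^2w_g^2,1\}$.

(i) $\bbeta_i^*=(1-u_i^*/b_i)\bb_i$, with $\bbeta_i^*=0$ if $b_i=0$.

(ii) Given an $\epsilon$-certificate, reset $\eta_g$ to zero whenever $\lambda w_g>1$. With $s=Z^\top\eta$, put
\[
\bnu_i^{(g)}=\frac{\eta_g}{1+s_i}\bb_i\quad(i\in\cA_g),\qquad \bbeta_i=\frac{s_i}{1+s_i}\bb_i.
\]
Then $f(\bnu)-f^*\le\epsilon/2$ and $\norm{\bbeta-\bbeta^*}^2\le\epsilon$.
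\end{lemma}
\begin{proof}See Appendix~\ref{app:cert}.\end{proof}

Fix $\mu=\epsilon^2/(50N)$ and $\Lambda=\log(2/\mu)$. For $\tau>0$, add to $F$ an entropy of weight $\tau$ and a barrier of fixed weight $\mu$:
\[
F_\tau(\eta)=\sum_i\varphi_i(s_i)+\sum_g\psi_g(\eta_g),
\]
where
\[
\varphi_i(t)=\frac{b_i^2}{a_i+t},\qquad \psi_g(t)=c_gt+\tau(t\log t-t)+\mu(2t-\log t).
\]
The function $F_\tau$ has a positive definite Hessian on $(0,\infty)^N$, and it tends to infinity at the boundary and at infinity. Its unique minimizer $\eta^\tau$ is therefore a smooth function of $\tau$, characterized by
\begin{equation}\label{eq:path}
p_g(\eta^\tau)-c_g=\tau\log\eta^\tau_g+2\mu-\mu/\eta_g^\tau\qquad\text{for all }g.
\end{equation}

The Hessian has the form $ZDZ^\top+W$ with $D\succeq0$ and $W\succ0$ diagonal. On a forest, Algorithm~\ref{alg:solve} solves such a system in two passes. There $\pi(v)$ is the parent of $v$, and $q_{\pi(v)}=0$ if $v$ is a root.

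\begin{algorithm}[ht]
\caption{Solving $(ZDZ^\top+W)x=r$ on a forest}\label{alg:solve}
\begin{algorithmic}[1]
\STATE From the leaves to the roots, compute
\[
G_v=\frac1{W_v}+\sum_{j:\,\pi(j)=v}\frac{G_j}{1+D_jG_j},\qquad J_v=\frac{r_v}{W_v}+\sum_{j:\,\pi(j)=v}\frac{J_j}{1+D_jG_j}.
\]
\STATE From the roots to the leaves, compute $q_v=(q_{\pi(v)}+D_vJ_v)/(1+D_vG_v)$.
\STATE \textbf{Output:} $x_v=(r_v-q_v)/W_v$ for all $v$.
\end{algorithmic}
\end{algorithm}

The main algorithm lowers $\tau$ in stages. A stage has a center $\bar\eta>0$, for which we set
\[
\bar s=Z^\top\bar\eta,\qquad D_i=\varphi_i''(\bar s_i),\qquad W_g=\psi_g''(\bar\eta_g).
\]
Let $[t]_y$ be the point of $[y/2,2y]$ nearest to $t$. We keep the derivatives of $\varphi_i$ and $\psi_g$ near the center and continue them linearly elsewhere:
\begin{equation}\label{eq:ext}
\tilde\varphi_i'(t)=\varphi_i'([t]_{\bar s_i})+D_i(t-[t]_{\bar s_i}),\qquad
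\tilde\psi_g'(t)=\psi_g'([t]_{\bar\eta_g})+W_g(t-[t]_{\bar\eta_g}).
\end{equation}
These functions are defined on all of $\R$, so the inner iterates of Algorithm~\ref{alg:main} need not stay positive.

\begin{algorithm}[ht]
\caption{Preconditioned gradient method with entropic continuation}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE a forest, data \eqref{eq:data}, accuracy $\epsilon$
\STATE $\tau\gets12$, $\eta\gets\one$
\WHILE{$\tau>\mu/\Lambda$}
\STATE $\tau\gets\tau/(1+\frac1{8\Lambda})$, $\bar\eta\gets\eta$; form $D$, $W$ and the functions \eqref{eq:ext}
\FOR{$\lceil320\Lambda\rceil$ steps}
\STATE $r\gets Z\tilde\varphi'(Z^\top\eta)+\tilde\psi'(\eta)$
\STATE $\eta\gets\eta-\frac18(ZDZ^\top+W)^{-1}r$, using Algorithm~\ref{alg:solve}
\ENDFOR
\ENDWHILE
\STATE \textbf{Output:} $\eta$ and $u_i=\sqrt{(u_i(\eta)^2-6\mu)_+}$ for all $i$.
\end{algorithmic}
\end{algorithm}

\section{Convergence analysis}\label{sec:conv}
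\subsection{Rate of convergence on forests}
Throughout this subsection $\cD$ is a forest. The first lemma is the maximum principle. It is the only place where the structure of the graph is used.

\begin{lemma}\label{lem:max}
Let $D\succeq0$ and $W\succ0$ be diagonal. Algorithm~\ref{alg:solve} returns the solution of $(ZDZ^\top+W)x=r$, and
\[
\norm{Wx}_\infty\le2\norm r_\infty.
\]
The algorithm, and products with $Z$ or $Z^\top$, take $O(N)$ work and $O(\log N)$ depth.
\end{lemma}
\begin{proof}See Appendix~\ref{app:path}.\end{proof}

Applied to the tangent of the path, it bounds the speed of each multiplier separately.

\begin{lemma}\label{lem:path}
For all $\tau>0$ and all $g$,
\[
\frac\mu2\le\eta_g^\tau\le\mu^{-1/2},\qquad |\log\eta_g^\tau|\le\frac3\tau,\qquad \left|\frac{d\log\eta_g^\tau}{d\log\tau}\right|\le2\Lambda.
\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:path}.\end{proof}

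The next two lemmas show that each stage returns to the path, and that the end of the path solves the problem.

\begin{lemma}\label{lem:inner}
Suppose that $\tau\le12$ and $\bar\eta/2\le\eta^\tau\le2\bar\eta$. Then the inner loop of Algorithm~\ref{alg:main} ends with $\eta>0$ and $\norm{\log\eta-\log\eta^\tau}_\infty\le\mu$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:inner}.\end{proof}

\begin{lemma}\label{lem:end}
If $\tau\le\mu/\Lambda$ and $\norm{\log\eta-\log\eta^\tau}_\infty\le\mu$, then the pair in the last line of Algorithm~\ref{alg:main} is an $\epsilon$-certificate.
\end{lemma}
\begin{proof}See Appendix~\ref{app:inner}.\end{proof}

\begin{theorem}\label{thm:forest}
On every forest and for all data \eqref{eq:data}, Algorithm~\ref{alg:main} returns an $\epsilon$-certificate after $O(L^3)$ gradient steps. Consequently, for all block sizes, weights, $\lambda$ and $\bb$, one obtains latent vectors $\bnu$, represented by $\eta$, and their sum $\bbeta$ such that
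\[
f(\bnu)-f^*\le\frac\epsilon2\norm\bb^2,\qquad \norm{\bbeta-\bbeta^*}^2\le\epsilon\norm\bb^2.
\]
The work is $O(d+NL^3)$ and the depth is $O(\log d+L^3\log N)$, with absolute constants.
\end{theorem}
\begin{proof}
We claim that $\norm{\log\eta-\log\eta^\tau}_\infty\le1/4$ before each stage. Initially this is the second bound of Lemma~\ref{lem:path}. A stage lowers $\log\tau$ by at most $1/(8\Lambda)$, so by the third bound each entry of $\log\eta^\tau$ moves by at most $1/4$. Since $1/2<\log2$, Lemma~\ref{lem:inner} applies and brings the distance back to at most $\mu\le1/4$. This proves the claim, and Lemma~\ref{lem:end} applies after the last stage.

A stage lowers $\log\tau$ by at least $1/(9\Lambda)$, and the required decrease is $\log(12\Lambda/\mu)=O(\Lambda)$. Hence there are $O(\Lambda^2)$ stages of $O(\Lambda)$ steps, where $\Lambda=O(L)$. Lemmas~\ref{lem:max} and~\ref{lem:cert} give the remaining statements.
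\end{proof}

\begin{remark}
Proximal gradient methods and their accelerated versions keep their rates if the error in the proximal objective decreases at a suitable polynomial or geometric rate \cite{schmidt}. Theorem~\ref{thm:forest} controls exactly this error. Its cost is uniform in $\bb$, which matters because $\bb$ changes at every outer step.
\end{remark}

\subsection{DAGs in which few nodes have several parents}\label{sec:merge}
Deleting the edges that enter nodes with several parents leaves a forest. Each such node can be accounted for by a single coupling constraint.

\begin{theorem}\label{thm:merge}
Let $\cD$ be a DAG in which $k\ge1$ nodes have more than one parent. For all block sizes, weights, $\lambda$ and $\bb$, a vector $\bbeta$ with $\norm{\bbeta-\bbeta^*}\le\epsilon\norm\bb$ can be computed with $O(k^4L^2)$ calls to Algorithm~\ref{alg:main}. The work is $O(d+k^5NL^5)$ and the depth is $O(\log d+k^4L^5\log N)$.
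\end{theorem}
\begin{proof}See Appendix~\ref{app:merge}.\end{proof}

\section{The effect of the graph structure}\label{sec:graph}
This section uses the standard setting with $\lambda=1$.

\subsection{Two parents per node}
An instance of \emph{bounded linear feasibility} consists of an integer matrix $C$ and an integer vector $h$, with entries of absolute value below $2^B$. It is promised that $Cx\le h$ for some $x$ with $\norm x_\infty\le1$. The task is to find $x$ with
\[
\norm x_\infty\le1,\qquad Cx\le h+2^{-B}\one.
\]
The size $S$ is the total number of rows, columns and nonzero entries of $C$. Since answers can be checked, minimizing a linear function over a bounded polyhedron to high accuracy reduces to this task by bisection.

A \emph{three-way interaction hierarchy} has as nodes a family of sets of one, two or three factors that is closed under taking nonempty subsets. The ancestors of a set are its nonempty proper subsets.

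\begin{theorem}\label{thm:lp}
Given an instance of bounded linear feasibility, put $\ell=B+\log S$. With work $S\ell^{O(1)}$ and depth $\ell^{O(1)}$, one can construct a DAG with $N=O(S\ell)$ nodes and groups of size at most seven, an input $\bb$ with entries in $[0,O(N)]$, and a tolerance $\epsilon=2^{-O(\ell)}$, with the following property. From any $\bbeta$ with $\norm{\bbeta-\bbeta^*}_\infty\le\epsilon$, a solution of the instance is obtained with $O(S)$ work and $O(\log S)$ depth. The DAG can be chosen

(i) with at most two parents per node, or

(ii) as a three-way interaction hierarchy.
\end{theorem}
\begin{proof}See Appendix~\ref{app:lp}.\end{proof}

\begin{remark}
Suppose that on either class some method reached relative accuracy $\epsilon$ in $L^{O(1)}$ iterations, each with work linear in $\sum_g|\cA_g|$. Then bounded linear feasibility would be solvable with work $S\ell^{O(1)}$. If the iterations had polylogarithmic depth, the total depth would be $\ell^{O(1)}$. We know of no algorithm with that work bound. The hard instances have $\sum_g|\cA_g|\le7N$, whereas on forests this sum can be of order $N^2$. Total group size therefore does not separate the forests from the hard instances.
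\end{remark}

\subsection{A lower bound for ADMM}
Stack the latent vectors, restricted to their groups, into $x=(x_g)_g$, and let $M$ be the matrix that sums them. Then $f(x)=\omega(x)+\frac12\norm{Mx-\bb}^2$ with $\omega(x)=\sum_g|\cA_g|^{1/2}\norm{x_g}$. The iteration analyzed in \cite{zhang} starts from $x^{2,0}=y^0=0$ and reads
\begin{equation}\label{eq:admm}
\begin{aligned}
x^{1,j+1}&=\operatorname{prox}_{\omega/\rho}(x^{2,j}-y^j/\rho),\\
x^{2,j+1}&=(M^\top M+\rho I)^{-1}(M^\top\bb+\rho x^{1,j+1}+y^j),\\
y^{j+1}&=y^j+\alpha(x^{1,j+1}-x^{2,j+1}).
\end{aligned}
\end{equation}
Its iterates can respond to a change of the input only at a bounded speed.

\begin{lemma}\label{lem:lip}
Let $0<\alpha\le\rho$. If \eqref{eq:admm} is run on the inputs $\bb$ and $\bb+Me$, then for every $j\ge1$ the two iterates $x^{1,j}$ differ by at most $\sqrt2\,j\norm e$ in norm.
\end{lemma}
\begin{proof}See Appendix~\ref{app:admm}.\end{proof}

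The solution itself can respond much more strongly. In a topological order $Z$ is unit triangular, and the integers $\mob(g,i)=(Z^{-1})_{ig}$ form the M\"obius function of the hierarchy \cite{rota}. Let $n_i$ be the number of groups containing $i$, and put
\[
m=\max_{g,i}|\mob(g,i)|,\qquad \kappa=\max_{g,i}|\mob(g,i)|\sqrt{|\cA_g|\,n_i}.
\]

\begin{theorem}\label{thm:admm}
For every DAG in the standard setting with $\lambda=1$, there are two inputs in $[2,N+2]^N$ with the following property. For all $0<\alpha\le\rho$ and all $1\le j<\kappa/3$, at least one of them gives
\[
f(x^{1,j})-f^*\ge(7Nm)^{-4}.
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:admm}.\end{proof}

\begin{remark}
On a tree $m=1$, and taking $g=i$ to be the root gives $\kappa\ge\sqrt N$. On a path the middle node gives $\kappa\ge N/2$. Algorithm~\ref{alg:main} reaches the accuracy in Theorem~\ref{thm:admm} on these graphs in $O(\log^3N)$ steps.

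Now take $N/3\ge2$ layers of three nodes, with all edges between consecutive layers. The recursion for $Z^{-1}$ gives $\mob(g,i)=-(-2)^{l-1}$ when $i$ lies $l\ge1$ layers below $g$. Hence $\kappa\ge m=2^{N/3-2}$. So although \eqref{eq:admm} converges linearly for small $\alpha$, no choice of $0<\alpha\le\rho$ for each graph gives an iteration bound polynomial in $N$ and $\log(1/\epsilon)$.
\end{remark}

\section{Concluding remarks}\label{sec:end}
On forests, the LOG proximal operator can be evaluated with nearly linear work and polylogarithmic depth, uniformly in the data. With two parents per node, the same guarantee would extend to bounded linear programming. This second statement is a reduction, not an unconditional lower bound.

The constants in Algorithm~\ref{alg:main} were chosen to keep the proofs short, and they are large. We have run no experiments and have not analyzed rounding errors, so we make no claim about speed in practice. We do not know whether polylogarithmic depth with nearly linear work is possible for two-way interaction models.

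\appendix
\section{Proof of Lemma~\ref{lem:cert}}\label{app:cert}
(i) The function $\lambda\Omega$ is the support function of
\[
K=\Big\{\mathbf u:\ \sum_{i\in\cA_g}\norm{\mathbf u_i}^2\le\lambda^2w_g^2\text{ for all }g\Big\}.
\]
By Moreau's decomposition, $\bb-\bbeta^*$ is the projection of $\bb$ onto $K$. Membership in $K$ depends only on block norms. So the blocks of the projection are nonnegative multiples of the $\bb_i$, and their norms minimize $\norm{u-b}^2=\Phi(u)+1$ subject to $(Zu^2)_g\le\lambda^2w_g^2$. The minimizer has norm at most one, so capping the right-hand sides at one does not change it.

(ii) If $\lambda w_g>1$, then $\partial F/\partial\eta_g=1-p_g\ge0$. Hence the reset does not increase $F$. Afterwards $c_g=\lambda^2w_g^2$ whenever $\eta_g>0$. With $p=p(\eta)$, the arithmetic--geometric mean inequality gives
\[
f(\bnu)=\sum_g\eta_g\sqrt{c_gp_g}+\frac12\norm{u(\eta)}^2\le\frac12c^\top\eta+\frac12\sum_i(1+s_i)u_i(\eta)^2=\frac12F(\eta).
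\]
Let $\mathbf u\in K$ have blocks of norm $u_i$ aligned with the $\bb_i$. Then
\[
f^*\ge\ip{\mathbf u,\bbeta^*}+\tfrac12\norm{\bbeta^*-\bb}^2\ge\ip{\mathbf u,\bb}-\tfrac12\norm{\mathbf u}^2=-\tfrac12\Phi(u).
\]
Thus $f(\bnu)-f^*\le\epsilon/2$. Strong convexity of the proximal objective gives $\frac12\norm{\bbeta-\bbeta^*}^2\le f(\bnu)-f^*$. \qed

\section{Proofs of Lemmas~\ref{lem:max} and~\ref{lem:path}}\label{app:path}
\begin{proof}[Proof of Lemma~\ref{lem:max}]
Let $x$ be the solution, and put $\sigma=Z^\top x$ and $q=ZD\sigma$. Then
\[
x_v=\frac{r_v-q_v}{W_v},\qquad \sigma_v=x_v+\sum_{j:\,\pi(j)=v}\sigma_j,\qquad q_v=q_{\pi(v)}+D_v\sigma_v.
\]
We show by induction from the leaves that $\sigma_v=J_v-G_vq_v$. If this holds for a child $j$ of $v$, the third equation gives
\[
\sigma_j=\frac{J_j-G_jq_v}{1+D_jG_j}.
\]
The first two equations then give the claim for $v$. Substituting the claim into the third equation yields line 2 of Algorithm~\ref{alg:solve}, so the algorithm is correct.

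Line 1 shows, again by induction, that $G_v>0$ and $|J_v|\le G_v\norm r_\infty$. Line 2 can be written as the convex combination
\[
q_v=\frac1{1+D_vG_v}\,q_{\pi(v)}+\frac{D_vG_v}{1+D_vG_v}\cdot\frac{J_v}{G_v}.
\]
By induction from the roots, $\norm q_\infty\le\norm r_\infty$. Since $Wx=r-q$, the bound follows.

For the cost we use parallel tree contraction \cite{miller,abrahamson}. It evaluates at all nodes, with $O(N)$ work and $O(\log N)$ depth, any recursion of the form $t_v=\gamma_v+\sum_{\pi(j)=v}T_j(t_j)$ or $t_v=T_v(t_{\pi(v)})$. The requirement is that the maps $T_v$ lie in a family with constant-size descriptions that is closed under composition and under adding the constants that occur. For $G$ we take linear-fractional maps with nonnegative coefficients. For $J$, $q$ and products with $Z$ or $Z^\top$ we take affine maps.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:path}]
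Write $\eta=\eta^\tau$ and $p=p(\eta)$. If $\eta_g\le1$, then \eqref{eq:path} gives $\mu/\eta_g\le c_g+2\mu\le2$. If $\eta_g>1$, it gives $p_g\ge\mu$. Also $s_i\ge\eta_g$ for $i\in\cA_g$, so $p_g\le\eta_g^{-2}$. This proves the first bound, and hence $\norm{\log\eta}_\infty\le\Lambda$.

The second bound follows from $\tau\log\eta_g=p_g-c_g-2\mu+\mu/\eta_g\in[-2,3]$.

Differentiating \eqref{eq:path} with respect to $\tau$ gives
\[
(ZDZ^\top+W)\dot\eta=-\log\eta,\qquad D_i=\frac{2b_i^2}{(a_i+s_i)^3},\qquad W_g=\frac\tau{\eta_g}+\frac\mu{\eta_g^2}.
\]
By Lemma~\ref{lem:max}, $\tau|\dot\eta_g|/\eta_g\le W_g|\dot\eta_g|\le2\Lambda$.
\end{proof}

\section{Proofs of Lemmas~\ref{lem:inner} and~\ref{lem:end}}\label{app:inner}
\begin{proof}[Proof of Lemma~\ref{lem:inner}]
Let $H=ZDZ^\top+W$, and let $r(\eta)$ be the vector in line 5 of Algorithm~\ref{alg:main}. Since $Z\ge0$, the hypothesis implies $\bar s/2\le Z^\top\eta^\tau\le2\bar s$. So the functions \eqref{eq:ext} agree with the original derivatives at $\eta^\tau$, and $r(\eta^\tau)=0$.

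On $[\bar s_i/2,2\bar s_i]$ we have $D_i/8\le\varphi_i''\le8D_i$. On $[\bar\eta_g/2,2\bar\eta_g]$ we have $W_g/4\le\psi_g''\le4W_g$. All difference quotients of the functions \eqref{eq:ext} on $\R$ obey the same bounds. For every $\eta\in\R^N$ there are thus diagonal matrices $\tilde D,\tilde W$ with
\[
r(\eta)=\tilde H(\eta-\eta^\tau),\qquad \tilde H=Z\tilde DZ^\top+\tilde W,\qquad H/8\preceq\tilde H\preceq8H.
\]
A step multiplies $H^{1/2}(\eta-\eta^\tau)$ by the symmetric matrix $I-\frac18H^{-1/2}\tilde HH^{-1/2}$, whose eigenvalues lie in $[0,63/64]$. The whole loop therefore multiplies the norm of this vector by at most $e^{-5\Lambda}=\mu^5/32$.

By Lemma~\ref{lem:path}, $\mu/4\le\bar\eta_g\le2\mu^{-1/2}$, so $\mu^2/4\le W_g\le64/\mu$. The trace of $ZDZ^\top$ is at most $2N\le1/\mu$. Hence the condition number of $H$ is at most $260/\mu^3$. Initially $\norm{\bar\eta-\eta^\tau}\le\sqrt{N/\mu}\le1/\mu$, so at the end
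\[
\norm{\eta-\eta^\tau}\le17\mu^{-3/2}\cdot\frac{\mu^5}{32}\cdot\frac1\mu\le\frac{\mu^2}4.
\]
Since $\eta_g^\tau\ge\mu/2$, each entry has relative error at most $\mu/2$. This implies the claim.
\end{proof}

We next record a rounding inequality that holds on every DAG. Suppose $u\ge0$ and $Zu^2\le c+\delta\one$, and put $u_i'=\sqrt{(u_i^2-\delta)_+}$. In each group, either all $u_i'$ vanish or the sum of squares drops by at least $\delta$. Moreover $0\le u_i-u_i'\le\sqrt\delta$. Hence
\begin{equation}\label{eq:round}
Z(u')^2\le c,\qquad \Phi(u')\le\Phi(u)+2\sqrt{N\delta}.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:end}]
Put $u^\tau=u(\eta^\tau)$ and $p^\tau=p(\eta^\tau)$. From \eqref{eq:path} and $-t\log t\le1$ we get
\[
p_g^\tau\le c_g+2\mu+\tau\Lambda\le c_g+3\mu,\qquad \eta_g^\tau(c_g-p_g^\tau)\le\mu+\tau\le2\mu.
\]
By \eqref{eq:gap}, $\Phi(u^\tau)+F(\eta^\tau)\le2N\mu$. In particular $F(\eta^\tau)\le3/2$.

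Passing from $\eta^\tau$ to $\eta$ changes each term of $F$ and each entry of $u(\cdot)$ by a factor in $[e^{-\mu},e^\mu]$. The quantities $p_g^\tau$, $\sum_ia_i(u_i^\tau)^2$ and $\ip{b,u^\tau}$ are at most one, and $\mu\le1/50$. Therefore
\[
F(\eta)\le F(\eta^\tau)+3\mu,\qquad \Phi(u(\eta))\le\Phi(u^\tau)+5\mu,\qquad p(\eta)\le c+6\mu\one.
\]
By \eqref{eq:round} with $\delta=6\mu$, the output $u$ is feasible and
\[
\Phi(u)+F(\eta)\le10N\mu+5\sqrt{N\mu}=\epsilon^2/5+\epsilon/\sqrt2\le\epsilon.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:merge}}\label{app:merge}
We use the ellipsoid method \cite{ny} with inexact cuts. Let $\phi$ be convex on a box in $\R^k$, attain its minimum, and vary by at most $\Delta\ge2\delta$. Suppose that at any point $x$ of the box an oracle returns an affine minorant $l$ of $\phi$ and a number $\hat\phi$ with $\phi(x)\le\hat\phi\le l(x)+\delta$. Then after $O(k^2\log(k\Delta/\delta))$ steps, some returned value is at most $\min\phi+2\delta$.

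To see this, shrink the box about a minimizer by the factor $\delta/\Delta$. The final ellipsoid has smaller volume than the shrunken box. So some point $x'$ of that box was cut off at a query $x$, which means $l(x')\ge l(x)$. It follows that $\hat\phi\le\phi(x')+\delta\le\min\phi+2\delta$. A constant $l$ gives the conclusion at once, and for $k=1$ the method is bisection.

\emph{Reduction to a forest.} Use the data of Lemma~\ref{lem:cert}. By part (i) of that lemma, it suffices to find $u$ with $\norm{u-u^*}\le\epsilon$. Put $\delta=(\epsilon/6)^4/N$ and $\hat c_g=\max\{c_g,\delta\}$, and let $\hat u$ solve \eqref{eq:proj} with $\hat c$ in place of $c$. Since $u^*$ is feasible for that problem, strong convexity and \eqref{eq:round} give
\begin{equation}\label{eq:raise}
\norm{u^*-\hat u}^2\le\Phi(u^*)-\Phi(\hat u)\le2\sqrt{N\delta}.
\end{equation}

Let $\mathcal K$ be the set of nodes with several parents, and let $P_v=\cA_v\setminus\{v\}$. Delete the edges entering $\mathcal K$. Let $Z_0$ be the ancestor matrix of the resulting forest, and let $r(g)$ be the root of $g$ in it. The group $\cA_g$ is the disjoint union of $P_{r(g)}$ and the forest path from $r(g)$ to $g$.

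Introduce variables $t_v\in[0,\min_{r(g)=v}\hat c_g]$ for $v\in\mathcal K$, and put $t_v=0$ for the other roots. Let $\mathcal C$ be the compact convex set of pairs $(u,t)$ with $t$ in this box and
\[
(Z_0u^2)_g\le\hat c_g-t_{r(g)}\qquad\text{for all }g.
\]
Then $\hat u$, with $\hat t_v=\norm{\hat u_{P_v}}^2$, minimizes $\Phi$ over $\mathcal C$ subject to the $k$ constraints $\norm{u_{P_v}}^2\le t_v$. Define
\[
\mathcal L(u,t;y)=\Phi(u)+\sum_{v\in\mathcal K}y_v\big(\norm{u_{P_v}}^2-t_v\big),\qquad \Gamma(y)=\min_{\mathcal C}\mathcal L(\cdot\,;y).
\]
The point $u=0$, $t=\delta\one$ satisfies the $k$ constraints with slack $\delta$. So strong duality holds, and an optimal $y\ge0$ satisfies $-1\le\Phi(\hat u)=\Gamma(y)\le-\delta\sum_vy_v$. We may therefore restrict $y$ to $[0,1/\delta]^k$.

\emph{Inner problem.} Fix such a $y$. The function $t\mapsto\min_{u:(u,t)\in\mathcal C}\mathcal L(u,t;y)$ is convex, with values in $[-1-k/\delta,0]$. Apart from the term $-y^\top t$, evaluating it is the forest problem \eqref{eq:proj} with $a_i=1+\sum_{v:\,i\in P_v}y_v$ and right-hand sides $\hat c_g-t_{r(g)}\in[0,1]$. A $\delta$-certificate $(u,\eta)$ gives the value $\mathcal L(u,t;y)$ and, by \eqref{eq:gap}, the affine minorant
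\[
t'\mapsto-\sum_i\frac{b_i^2}{a_i+(Z_0^\top\eta)_i}-\sum_g\eta_g(\hat c_g-t'_{r(g)})-y^\top t'.
\]
These differ by at most $\delta$ at $t$. Hence $O(k^2L)$ calls give $(u,t)\in\mathcal C$ with $\mathcal L(u,t;y)\le\Gamma(y)+2\delta$.

\emph{Outer problem.} For this pair, $-\mathcal L(u,t;\cdot)$ is an affine minorant of $-\Gamma$. Together with the value $2\delta-\mathcal L(u,t;y)$, it is an oracle of accuracy $2\delta$. After $O(k^2L)$ outer steps we obtain $y$ with $\Gamma(y)\ge\Phi(\hat u)-4\delta$, and its pair $(u,t)$.

Both $(u,t)$ and $(\hat u,\hat t)$ minimize $\mathcal L(\cdot\,;y)$ over $\mathcal C$ up to $4\delta$. At their midpoint, $\mathcal L$ lies below the average of their values by at least $\norm{u-\hat u}^2/4$. Thus $\norm{u-\hat u}^2\le16\delta$. With \eqref{eq:raise}, this gives $\norm{u-u^*}\le6(N\delta)^{1/4}=\epsilon$.

\emph{Cost.} Each call has work $O(NL^3)$ and depth $O(L^3\log N)$. Each ellipsoid step needs a further $O(kN)$ work and $O(\log N)$ depth. The DAG has $O(kN)$ edges, and each $P_v$ is found in $k$ rounds that mark the parents of marked nodes of $\mathcal K$ and then all their forest ancestors. These costs are within the stated bounds. \qed

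\section{Proof of Theorem~\ref{thm:lp}}\label{app:lp}
\emph{Step 1: triples.} A \emph{triple system} has real variables $y_i$, one of which is denoted $y_*$. Its constraints have the form $y(e)=0$ or $y(e)\le0$, where $y(e)$ is the sum over a set $e$ of three distinct variables. A \emph{$\delta$-solution} has $y_*=1$ and violates each constraint by at most $\delta$.

Start with the entries of $x$, the variable $y_*$, and variables $o_1,\dots,o_4$. Impose equality on all four triples of the $o_j$. This forces $|o_j|\le3\delta$ in a $\delta$-solution.

A \emph{gate} introduces a new variable equal to minus the sum of two distinct earlier variables, by means of one equality. With $o_1$ as one input, a gate negates the other input, and two negations make a copy. So addition and doubling take $O(1)$ gates. Using binary expansions and balanced sums, compute the linear forms
\[
(Cx-hy_*)_r\qquad\text{and}\qquad \pm x_j-y_*
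\]
for all $r$ and $j$. This takes $O(S\ell)$ gates in $T=O(\ell)$ levels. For each output variable $v$, impose $v+o_1+o_2\le0$.

Put $R=2^T$. By the promise, the system has a $0$-solution with $\norm y_\infty\le R$. In a $\delta$-solution, the largest error $E_j$ up to level $j$ satisfies $E_0\le3\delta$ and $E_{j+1}\le2E_j+\delta$, so $E_T\le4R\delta$. Every listed form is then at most $11R\delta$. After clipping $x$ to the unit cube,
\begin{equation}\label{eq:decode}
Cx\le h+22RS2^B\delta\,\one.
\end{equation}

\emph{Step 2: the graph in case (i).} Take two nodes $r_1\to r_2$, and one child of $r_2$ for each variable. For each triple $\{i,j,l\}$, add a node $q$ with parents $i,j$ and a node $q'$ with parents $q,l$. The groups of a variable node, of $q$ and of $q'$ have sizes $3$, $5$ and $7$.

\emph{Step 2$'$: the graph in case (ii).} We first rewrite the system so that its variables are edges of a graph and its triples are triangles. Give each variable an edge on two new vertices. Give each triple a triangle on three new vertices, with the same type of constraint.

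To tie a variable edge $ab$ to its side $cd$ of such a triangle, impose equality on the triangles $abc$ and $acd$, and force the edges $bc$ and $ad$ to vanish. The three variables of a triple are distinct, so different ties use different new edges.

To force an edge $e_0$ to vanish, complete it to a $K_5$ with three new vertices and impose equality on all ten triangles. Let $\Sigma_j$ be the total of the triangle sums over the triangles sharing $j$ vertices with $e_0$. Counting occurrences of each edge gives
\[
y_{e_0}=\tfrac13\Sigma_2-\tfrac16\Sigma_1+\tfrac13\Sigma_0.
\]
Thus $|y_{e_0}|\le3\delta$ in a $\delta$-solution, and each side is within $8\delta$ of its variable. A $\delta$-solution of the new system therefore gives a $25\delta$-solution of the old one. A $0$-solution of the old system extends to the new one with the same bound $R$, and the size grows by a constant factor.

The nodes of the DAG are the vertices, the edges and the constrained triangles, ordered by inclusion. The edges are the variable nodes, and the groups have sizes $1$, $3$ and $7$.

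\emph{Step 3: the input.} In either case, let $E_=$ be the set of equality triples, and let $\deg i$ count those that contain $i$. Put
\[
u_0=\sqrt{7/3},\qquad \delta=\frac{2^{-2B}}{1650RS},\qquad \gamma_i=1+\deg i+\delta\,1_{\{i=*\}},\qquad Q=R^2\sum_i\gamma_i.
\]
Set $b_i=\gamma_iu_0$ on the variable nodes and $b_i=0$ elsewhere. As in Appendix~\ref{app:cert}, $\bb-\bbeta^*$ is the projection of $\bb$ onto $\{u:(Zu^2)_g\le|\cA_g|\text{ for all }g\}$. It is nonnegative and vanishes off the variable nodes, so we consider only such $u$.

Write $\xi_i=u_i^2-7/3$ on the variable nodes. The groups of size seven impose exactly $\xi(e)\le0$ for every triple $e$. The other constraints include $u_i^2\le3$, and they all hold when $\norm\xi_\infty\le1/6$. We have the identity
\[
(u_i-\gamma_iu_0)^2-(u_0-\gamma_iu_0)^2=\gamma_i(u_i-u_0)^2-(\gamma_i-1)\xi_i.
\]
Summing it shows that, on the feasible set, $\norm{u-\bb}^2$ equals a constant plus
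\[
\Psi=\sum_i\gamma_i(u_i-u_0)^2+\sum_{e\in E_=}|\xi(e)|-\delta\xi_*.
\]

Let $y$ be the $0$-solution above. The point $\xi=\delta y/(2Q)$ is feasible. Since $|u_i-u_0|\le|\xi_i|$, it has $\Psi\le-\delta^2/(4Q)$. The minimizer therefore satisfies
\[
\xi_*\ge\frac\delta{4Q},\qquad |\xi(e)|\le\delta\xi_*\quad\text{for }e\in E_=.
\]

\emph{Step 4: decoding.} Take $\epsilon=\delta^2/(60Q)=2^{-O(\ell)}$. Given $\bbeta$ as in the theorem, the numbers $\hat\xi_i=(b_i-\beta_i)^2-7/3$ are within $5\epsilon$ of $\xi_i$. Hence $\hat\xi_*\ge2\xi_*/3$, and $\hat\xi$ violates each triple constraint by at most $\delta\xi_*+15\epsilon\le2\delta\xi_*$. So $\hat\xi/\hat\xi_*$ is a $3\delta$-solution. In both cases it gives a $75\delta$-solution of the system in Step 1. By \eqref{eq:decode} and the choice of $\delta$, its clipped $x$ satisfies $Cx\le h+2^{-B}\one$.

The gadgets are built independently of one another, and sorting and prefix sums give their indices and degrees. This yields the stated work and depth. \qed

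\section{Proofs of Lemma~\ref{lem:lip} and Theorem~\ref{thm:admm}}\label{app:admm}
\begin{proof}[Proof of Lemma~\ref{lem:lip}]
Let $\xi_j,\zeta_j,v_j$ be the differences of $x^{1,j},x^{2,j},y^j$ between the two runs, and let $r_j=\xi_j-\zeta_j$. The last two lines of \eqref{eq:admm} give $v_{j+1}=v_j+\alpha r_{j+1}$ and
\[
\gamma_{j+1}:=v_j+\rho r_{j+1}=M^\top M(\zeta_{j+1}-e).
\]
Fix $j\ge1$ and put $\Delta=\zeta_{j+1}-\zeta_j$. Monotonicity of $\partial\omega$ gives $\ip{\gamma_{j+1}+\rho\Delta,\ \zeta_{j+1}+r_{j+1}}\le0$. Since $\ip{\gamma_{j+1},\zeta_{j+1}-e}\ge0$, it follows that
\begin{equation}\label{eq:mono}
\ip{\gamma_{j+1},r_{j+1}}+\rho\ip{\Delta,\zeta_{j+1}}+\rho\ip{\Delta,r_{j+1}}\le-\ip{\gamma_{j+1},e}.
\end{equation}
The three terms on the left satisfy
\begin{align*}
2\ip{\gamma_{j+1},r_{j+1}}&=\big(\norm{v_{j+1}}^2-\norm{v_j}^2\big)/\alpha+(2\rho-\alpha)\norm{r_{j+1}}^2,\\
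2\rho\ip{\Delta,\zeta_{j+1}}&=\rho\big(\norm{\zeta_{j+1}}^2-\norm{\zeta_j}^2+\norm\Delta^2\big),\\
2\rho\ip{\Delta,r_{j+1}}&\ge2(\rho-\alpha)\ip{\Delta,r_j}\ge-(\rho-\alpha)\big(\norm\Delta^2+\norm{r_j}^2\big).
\end{align*}
The last line uses $\rho r_{j+1}-(\rho-\alpha)r_j=\gamma_{j+1}-\gamma_j=M^\top M\Delta$. Twice the right side of \eqref{eq:mono} is at most $2\norm{v_j}\norm e+\rho\norm{r_{j+1}}^2+\rho\norm e^2$.

Put $V_j=\norm{v_j}^2/\alpha+\rho\norm{\zeta_j}^2+(\rho-\alpha)\norm{r_j}^2$. Adding the relations above gives
\[
V_{j+1}\le V_j+2\sqrt{\alpha V_j}\,\norm e+\rho\norm e^2\le\big(\sqrt{V_j}+\sqrt\rho\,\norm e\big)^2.
\]
In the first step $\xi_1=0$, $\norm{\zeta_1}\le\norm e$ and $v_1=-\alpha\zeta_1$, so $V_1\le2\rho\norm e^2$. Hence $\sqrt{V_j}\le(j+1)\sqrt\rho\,\norm e$. Finally, the proximal map is nonexpansive, so
\[
\norm{\xi_{j+1}}\le\norm{\zeta_j}+\norm{v_j}/\rho\le\sqrt{2V_j/\rho}\le\sqrt2\,(j+1)\norm e.\qedhere
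\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:admm}]
For $\eta\in[1/2,3/2]^N$, consider the input $\bb=\one+Z^\top\eta$ and the point $x^*$ with $x_g^*=\eta_g\one$. Since $Mx^*=\bb-\one$,
\[
\mathcal E:=f(x)-f(x^*)=\sum_g\big(|\cA_g|^{1/2}\norm{x_g}-\ip{\one,x_g}\big)+\tfrac12\norm{M(x-x^*)}^2\ge0.
\]
So $x^*$ is optimal. Put $t=1/(2m)$. We claim that
\begin{equation}\label{eq:growth}
\norm{x-x^*}\ge t/4\quad\Longrightarrow\quad\mathcal E\ge(7Nm)^{-4}.
\end{equation}

By convexity we may assume $\norm{x-x^*}=t/4$. Then $\norm{x_g}\le2|\cA_g|^{1/2}$ and $\ip{\one,x_g}>0$. Write $x_g=\hat\eta_g\one+z_g$ with $z_g\perp\one$. The $g$th term of the sum equals
\[
\frac{|\cA_g|\,\norm{z_g}^2}{|\cA_g|^{1/2}\norm{x_g}+\ip{\one,x_g}}\ge\frac{\norm{z_g}^2}4.
\]
Hence $\norm z\le2\sqrt{\mathcal E}$. Because $MM^\top=\operatorname{diag}(n_i)$, the vector $Z^\top(\hat\eta-\eta)=M(x-x^*)-Mz$ has norm at most $4\sqrt{N\mathcal E}$. Using $\norm{Z^{-1}}\le Nm$, we obtain
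\[
\frac1{8m}=\norm{x-x^*}\le\sqrt N\,\norm{\hat\eta-\eta}+\norm z\le6N^2m\sqrt{\mathcal E}.
\]
Since $48^2<7^4$, this proves \eqref{eq:growth}.

Let $(g,i)$ attain $\kappa$, and take the two inputs given by $\eta=\one$ and $\eta'=\one+t\,\mob(\cdot,i)$. They lie in $[2,N+2]^N$ and differ only in coordinate $i$, by $t$. Their difference is $Me$, where $e$ equals $t/n_i$ on each of the $n_i$ copies of coordinate $i$ and vanishes elsewhere. Thus $\norm e=t/\sqrt{n_i}$. The two optimal points are at distance at least $t|\mob(g,i)|\,|\cA_g|^{1/2}\ge t$.

Suppose both runs have objective error below $(7Nm)^{-4}$ at iteration $j$. By \eqref{eq:growth}, each iterate is within $t/4$ of its optimal point. Lemma~\ref{lem:lip} then gives
\[
\frac{\sqrt2\,jt}{\sqrt{n_i}}\ge\frac t2\,|\mob(g,i)|\,|\cA_g|^{1/2}.
\]
Hence $j\ge\kappa/(2\sqrt2)>\kappa/3$.
\end{proof}

\end{document}
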